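# The Price of Flattening Deductive Joint Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deductive ASPIC− evaluates joint supports by flattening them into a Dung framework, at the cost of one meta-argument for every member of every support. We ask how much of this cost can be avoided by *modular* flattenings, which may process the whole support relation at once but translate attacks one at a time. Consider $n$ arguments, each supported at most once and by at most $k$ arguments, where $3\le k\le\sqrt n$. The original flattening has $O(nk)$ arguments. We show that $O(n\log k)$ suffice to preserve the preferred and stable semantics, and also to preserve the grounded and stable semantics. Preserving the complete semantics, or the grounded and preferred semantics together, requires $\Omega(nk/\log^{11}n)$ arguments in the worst case. This determines the optimal size up to polylogarithmic factors for every combination of the four semantics. For these last two tasks we also give an explicit family on which the original flattening is optimal up to a factor $1+o(1)$ among modular flattenings that leave attacks unchanged.

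## 1 Introduction

Abstract argumentation evaluates arguments by means of a graph of attacks [6]. Richer relations between arguments are often handled by *flattening* [3]: auxiliary *meta-arguments* simulate the new relation, and a standard semantics is applied to the enlarged graph. One attraction of this method is that a single graph can serve several semantics.

Cramer and Bhadra [4] used flattening to reconcile unrestricted rebuttal with the closure postulate. In their Deductive ASPIC−, the arguments to which a strict rule is applied *jointly support* the resulting argument. A support with $k$ members is turned into $k$ joint attacks, one against each member, and these are flattened following Gabbay [8]. Cramer and Friese [5] later pointed out that the closure proof in [4] overlooks strict rules without antecedents, and developed a semantics that works directly on supports. We are not aware of a smaller flattening of joint support, or of a lower bound on the size of one.

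The $k$ joint attacks produced by a support are almost identical, and different supports may overlap, so one might expect most meta-arguments to be shareable. We show that for modular flattenings of finite frameworks this depends on which semantics the graph has to serve. Logarithmically many meta-arguments per support, plus a constant number per argument, suffice for the preferred semantics. The same holds for the grounded semantics. But for supports of size at most $\sqrt n$, a graph that serves both can save only a polylogarithmic factor in the worst case. At support size $\sqrt n$ this separates $O(n\log n)$ from $n^{3/2-o(1)}$ arguments. By contrast, Gabbay's flattening of $n$ joint *attacks* on $n$ arguments has only $O(n)$ arguments.

The lower bounds allow cycles and any number of attacks among meta-arguments. They use only frameworks generated by consistent Deductive ASPIC− systems, and they are unaffected by the gap noted in [5].

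Our notion of modularity is related to the modular translations of Dvořák and Woltran [7] and to the input/output view of frameworks [1]. The proofs borrow from circuit complexity. We compare two evaluations by descending through a graph, as Karchmer and Wigderson do [10], and we use gate elimination and a sunflower-style dichotomy in the spirit of Razborov [11]. That three-valued correctness can be as costly as monotone computation is known from hazard-free circuits [9]. The bounds themselves are proved here from scratch.

Section 2 fixes notation. Section 3 introduces modular flattenings and constructs the small ones. Section 4 proves the lower bounds and derives the main theorems, and Section 5 lists what remains open.

## 2 Preliminaries of Abstract and Structured Argumentation

All frameworks are finite. We use the truth values $0<u<1$. Conjunction is minimum, disjunction is maximum, and $\neg$ exchanges $0$ and $1$ and fixes $u$. A *labelling* assigns a truth value to each argument. We write $x\sqsubseteq y$ if $y$ agrees with $x$ wherever $x$ is not $u$.

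**Definition 2.1.** An *argumentation framework* (AF) is a directed graph $(Ar,\to)$. A labelling $L$ is *complete* if every argument $g$ satisfies
$$L(g)=\neg\bigvee_{h\to g}L(h).\tag{1}$$
A complete labelling is *grounded* if it is $\sqsubseteq$-least, *preferred* if it is $\sqsubseteq$-maximal, and *stable* if it does not use $u$. The corresponding *extensions* are the sets $L^{-1}(1)$. We abbreviate the four semantics by co, gr, pr and st.

This is the standard labelling form of Dung's semantics [12]. The grounded labelling is reached by iterating (1) from the constant labelling $u$. The *rank* of an argument is the round in which it receives the value $0$ or $1$.

**Definition 2.2** ([4]). A *JSBAF* $J=(Ar,\to,\Rightarrow)$ is an AF with a relation ${\Rightarrow}\subseteq 2^{Ar}\times Ar$. We call $b$ the *head* of a support $S\Rightarrow b$, and the elements of $S$ its *members*.

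The AF $\mathit{flat}(J)$ extends $(Ar,\to)$ as follows. For every support $S\Rightarrow b$ and every $a\in S$, a meta-argument attacks $a$. It is attacked by $b$ and by $\bar c$ for each $c\in S\setminus\{a\}$, where $\bar c$ is a meta-argument attacked only by $c$. The *$\mathit{sup}(\sigma)$-extensions* of $J$ are the intersections with $Ar$ of the $\sigma$-extensions of $\mathit{flat}(J)$.

We read the simplification step of [4] as retaining $\bar c$ when a member $c$ is also a head. This case does not arise in our lower bounds. Empty supports have no effect on $\mathit{flat}(J)$.

**Definition 2.3** ([4]). An *argumentation system* consists of strict rules ($\mapsto$) and defeasible rules ($\rightsquigarrow$). A defeasible rule may have a formula as its *name*. Arguments are derivations built from the rules, and an argument is *defeasible* if it uses a defeasible rule.

*Deductive ASPIC−* associates a JSBAF with the system. An argument $A$ attacks $B$ if the conclusion of $A$ contradicts the name of a rule used in $B$ (undercut) or the conclusion of a defeasible subargument of $B$ (unrestricted rebuttal). Two formulas contradict each other if one is the negation of the other. We have $S\Rightarrow B$ if $B$ results from applying a strict rule to the arguments in $S$.

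In particular, every argument is the head of at most one support.

## 3 Modular Flattenings of Deductive Joint Support

The meta-arguments of $\mathit{flat}(J)$ depend only on the supports of $J$. We keep this feature and allow any construction that has it. We also allow attacks to be redirected or duplicated.

**Definition 3.1.** A *support structure* $D=(V,\Rightarrow)$ is a finite set of arguments with a set of nonempty supports on it. A JSBAF is *over* $D$ if its arguments include $V$ and its nonempty supports are exactly those of $D$.

A *modular flattening* of $D$ is an AF $G$ whose arguments include $V$, together with a set $\mathit{Port}(v)$ of arguments of $G$ for each $v\in V$. The arguments of $G$ outside $V$ are fresh meta-arguments. For $v\notin V$, put $\mathit{Port}(v)=\{v\}$.

For $J$ over $D$, the AF $G[J]$ has the arguments of $G$ and of $J$. It has the attacks of $G$, and an attack $c\to g$ whenever $c\to v$ in $J$ and $g\in\mathit{Port}(v)$. The flattening is *plain* if $\mathit{Port}(v)=\{v\}$ for all $v$. Its *size* $|G|$ is the number of arguments of $G$.

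**Definition 3.2.** Let $\Sigma\subseteq\{\mathrm{co},\mathrm{gr},\mathrm{pr},\mathrm{st}\}$. We call $G$ *$\Sigma$-correct* if, for every $J$ over $D$ and every $\sigma\in\Sigma$, the intersections with $Ar$ of the $\sigma$-extensions of $G[J]$ are exactly the $\mathit{sup}(\sigma)$-extensions of $J$.

An *$(n,k)$-structure* is a support structure with at most $n$ arguments, at most one support per head, and at most $k$ members per support. Let $\mathit{size}_\Sigma(n,k)$ be the least $N$ such that every $(n,k)$-structure has a $\Sigma$-correct modular flattening of size at most $N$.

**Example 3.3.** The flattening $\mathit{flat}$ is modular and plain. It shows that $\mathit{size}_\Sigma(n,k)\le n(k+2)$ for every $\Sigma$.

Suppose the attacks among meta-arguments are acyclic. Then each labelling $x$ of $Ar$ has a unique extension $\hat x$ that satisfies (1) at all meta-arguments. Evaluating the right-hand side of (1) under $\hat x$ at the arguments in $Ar$ defines a $\sqsubseteq$-monotone map on labellings of $Ar$. We call it the *operator* of $G[J]$.

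**Lemma 3.4.** *In this situation, the complete, grounded, preferred and stable labellings of $G[J]$ restrict to exactly the fixed points, the least fixed point, the maximal fixed points and the two-valued fixed points of the operator, respectively.*

*Proof.* The complete labellings are the $\hat x$ with $x$ a fixed point. Moreover, $x\sqsubseteq y$ iff $\hat x\sqsubseteq\hat y$, and $x$ is two-valued iff $\hat x$ is. ∎

The operator of $\mathit{flat}(J)$ is $\Phi(x)_a=t_a\wedge\neg y_a$, where
$$t_a=\neg\bigvee_{c\to a}x_c,\qquad y_a=\bigvee_{S\Rightarrow b,\ a\in S}\Big(\neg x_b\wedge\bigwedge_{c\in S\setminus\{a\}}x_c\Big).$$

By (1), a meta-argument computes the negated disjunction of its attackers. If we store every value together with its negation, a conjunction or disjunction of any length therefore costs two meta-arguments. So we can specify flattenings by formulas.

**Lemma 3.5.** *For $k\ge2$, every $(n,k)$-structure has a plain $\{\mathrm{pr},\mathrm{st}\}$-correct modular flattening of size $O(n\log k)$.*

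*Proof.* We use the familiar binary-digit test for "at most one". For a support $\tau=(S,b)$, number the members of $S$ with $\lceil\log_2|S|\rceil$ binary digits. Let $S_{i,\ell}$ be the set of members whose $i$-th digit is $\ell$. Write $\tau\ni a$ if $a\in S$, and put
$$\mathit{all}_\tau=\neg x_b\wedge\bigwedge_{c\in S}x_c,\qquad \mathit{near}_\tau=\neg x_b\wedge\bigwedge_i\Big(\bigwedge_{c\in S_{i,0}}x_c\ \vee\bigwedge_{c\in S_{i,1}}x_c\Big),$$
$$y'_a=\bigvee_{\tau\ni a}\mathit{all}_\tau\ \vee\ \Big(\neg x_a\wedge\bigvee_{\tau\ni a}\mathit{near}_\tau\Big).$$
These formulas use $O(n\log k)$ operations in total. Let a meta-argument with value $y'_a$ attack $a$. The resulting operator is $\Phi'(x)_a=t_a\wedge\neg y'_a$.

We have $\mathit{near}_\tau=1$ iff $x_b=0$ and at most one member of $S$ has a value other than $1$. Hence, if $x_a=0$, then $y'_a=1$ iff $y_a=1$. If $x_a=1$, then $y'_a=y_a$. It follows that $x\sqsubseteq\Phi(x)$ iff $x\sqsubseteq\Phi'(x)$.

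For either operator, iteration takes any such $x$ to a fixed point above it. So the maximal fixed points are the maximal labellings with this property, and the two-valued fixed points are the two-valued labellings with this property. Lemma 3.4 completes the proof. ∎

**Example 3.6.** Let $\{a,c\}\Rightarrow b$, let an unattacked argument attack $b$ and $c$, and let $a$ be unattacked. The least fixed point of $\Phi$ accepts $a$. That of $\Phi'$ leaves $a$ undecided, because $x_a=u$ gives $y'_a=u$. So this flattening is not gr-correct.

**Lemma 3.7.** *For $k\ge2$, every $(n,k)$-structure has a $\{\mathrm{gr},\mathrm{st}\}$-correct modular flattening of size $O(n\log k)$.*

*Proof.* Let $\mathit{Port}(a)$ consist of a new meta-argument, which then has value $t_a$. In this proof we absorb singleton supports into $t_a$. That is, we conjoin $x_b$ to $t_a$ for each $\{a\}\Rightarrow b$, and let all other formulas range over supports with at least two members. This does not change $\Phi$. With $O(n\log k)$ meta-arguments we can realise the operator
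$$\Phi''(x)_a=t_a\wedge\neg(y'_a\wedge f_a),\qquad f_a=\bigvee_{S\Rightarrow b,\ a\in S}\Big(\neg x_b\wedge\bigwedge_{c\in S}t_c\Big).$$

*Stable semantics.* For two-valued $x$ we have $y'_a=y_a$. A fixed point of either operator satisfies $x_c\le t_c$ for all $c$, and then $t_a=y_a=1$ implies $f_a=1$. So $\Phi$ and $\Phi''$ have the same two-valued fixed points.

*Grounded semantics.* Let $x^0\sqsubseteq x^1\sqsubseteq\cdots$ be the iterates of $\Phi$ from the constant labelling $u$, with limit $x^*$. We claim that at $x=x^i$,
$$x_a=0\ \text{ or }\ \Phi(x)_a=0\quad\text{implies}\quad t_a=0.\tag{2}$$
We use induction on $i$. If $x_a=0$, then $\Phi(x^{i-1})_a=0$, and the induction hypothesis and monotonicity give $t_a=0$. It remains to treat the case that $y_a=1$ through some support $S\Rightarrow b$. Choose $c\in S\setminus\{a\}$. As $x_c=1$ and $x\sqsubseteq\Phi(x)$, we have $y_c=0$. The term of $y_c$ for this support equals $x_a$, so $x_a=0$ and the first case applies.

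If $\Phi(x^i)_a=1$, then each support containing $a$ has a head with value $1$ or a member with value $0$, so $f_a=0$ by (2). Together with (2), this gives $\Phi(x^i)\sqsubseteq\Phi''(x^i)$. By induction, $x^*$ lies below the least fixed point of $\Phi''$. We also obtain $x^*\sqsubseteq\Phi''(x^*)$.

Finally, let $x^*_a=u$ and evaluate at $x^*$. Then $t_a\ne0$ and $y'_a\ne1$, so $\Phi''(x^*)_a\neq0$. If $y'_a=0$, then $\mathit{all}_\tau=0$ for all $\tau\ni a$, so $y_a=0$. If $f_a=0$, then again $y_a=0$, because $t_c=0$ implies $x^*_c=0$. Thus $\Phi''(x^*)_a=1$ would imply $\Phi(x^*)_a=1$, which is false. So $x^*$ is a fixed point of $\Phi''$, and hence the least one. ∎

## 4 Deductive ASPIC− and the Lower Bounds

Call $\Sigma$ *demanding* if it contains co, or contains both gr and pr. These are exactly the sets not covered by Lemmas 3.5 and 3.7. We first build argumentation systems on which to test a flattening for a demanding $\Sigma$.

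**Definition 4.1.** A *set system* $H$ consists of a finite nonempty set $U$ of *points* and an indexed family of *blocks* $S\subseteq U$, each of size at least two, that covers $U$. An *incidence* is a pair $(S,a)$ with $a\in S$. The set $I$ of incidences is the edge set of the bipartite *incidence graph*. The number of blocks containing $a$ is $\deg(a)$.

Give each block $S$ a new element $z_S$. Put $S^+=S\cup\{z_S\}$, and let $U^+$ be the union of the sets $S^+$. A *setting* is a map $s:U^+\to\{0,u,1\}$. The JSBAF $J_s$ is generated by the following rules.

| Rule | Name | Present for | Argument |
|---|---|---|---|
| $\rightsquigarrow\mathsf p_v$ | $\mathsf n_v$ | $v\in U^+$ | $v$ |
| $(\mathsf p_v)_{v\in S^+}\mapsto\mathsf q$ | | each block $S$ | $b_S$ |
| $\mapsto\neg\mathsf q$ | | always | $\nu$ |
| $\rightsquigarrow\neg\mathsf n_v$ | $\mathsf m_v$ | $v\in U^+$ | $c_v$ |
| $\rightsquigarrow\neg\mathsf m_v$ | $\mathsf m_v$ if $s(v)=u$, otherwise none | $v$ with $s(v)\ne0$ | $d_v$ |
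| $\rightsquigarrow\mathsf w_a$ | $\neg\mathsf p_a$ | $a\in U$ | $o_a$ |

The system is consistent, as $\nu$ is its only strict argument. The attacks are:

- $\nu\to b_S$ for each block $S$;
- $c_v\to v$, and $c_v\to b_S$ if $v\in S^+$;
- $d_v\to c_v$, and $d_v\to d_v$ if $s(v)=u$;
- $a\to o_a$ for $a\in U$.

Every $J_s$ is over the same support structure $D_H$, which has the arguments $v\in U^+$ and $b_S$ and the supports $S^+\Rightarrow b_S$. In every complete labelling of $\mathit{flat}(J_s)$ or of $G[J_s]$, the argument $c_v$ has value $\neg s(v)$.

**Example 4.2.** A block with two points gives a version of the tandem scenario discussed in [4]. The three elements of $S^+$ each have a reason to ride, but "all three ride" strictly implies a rebutted conclusion. The setting says whose reason is intact, doubtful or undercut.

From now on, $\Sigma$ is demanding and $G$ is a $\Sigma$-correct modular flattening of $D_H$. A *probe* is a pair $(a,X)$ with $a\in U$ and $X\subseteq U\setminus\{a\}$. We use two kinds of settings, both equal to $u$ where nothing else is specified.

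- The setting of an incidence $(S,a)$ is $1$ on $S^+\setminus\{a\}$, and $0$ on $z_T$ for all $T\ne S$.
- The setting of a probe $(a,X)$ is $1$ on $a$. It is $0$ on $X$, and on $z_T$ whenever $a\in T$ and $T\cap X=\emptyset$.

**Lemma 4.3.** *For the setting $s$ of an incidence $(S,a)$, the AF $G[J_s]$ has a complete labelling $L_{S,a}$ with $L_{S,a}(a)=0$. For the setting $s$ of a probe $(a,X)$, the grounded labelling $K_{a,X}$ of $G[J_s]$ has $K_{a,X}(a)=1$.*

*Proof.* In the first case, let $x_a=0$ and let $x_v=s(v)$ for the other $v\in U^+$. Give all heads the value $0$, and give $\nu,c_v,d_v,o_j$ the values $1,\neg s(v),s(v),\neg x_j$. Then $t_v=s(v)$ on $U^+$, and $y_a=1$. If $v\ne a$ and $s(v)\neq0$, every support containing $v$ has another member with value $0$, namely $a$ or some $z_T$. So $x$ is a fixed point of $\Phi$.

Thus $o_a$ belongs to a complete extension of $\mathit{flat}(J_s)$, and hence to a preferred one. By correctness it belongs to a complete extension of $G[J_s]$. There its attacker $a$ has value $0$.

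In the second case, every fixed point of $\Phi$ has $t_a=1$, and every support containing $a$ has another member with value $0$. So all $\mathit{sup}(\mathrm{co})$-extensions contain $a$. Either co-correctness or gr-correctness gives the claim. ∎

This is the only use of correctness. We fix the labellings $L_{S,a}$ and regard $G$ as a possibly cyclic circuit.

**Definition 4.4.** A *gate* is a pair $\gamma=(g,\ell)$, where $\ell\in\{0,1\}$ and $g$ is $\nu$, some $c_v$, or an argument of $G$. We put
$$A(\gamma)=\{(S,a)\in I: L_{S,a}(g)=\ell\}$$
and say that $\gamma$ *contains* these incidences. The gate is *active* for $(a,X)$ if $K_{a,X}(g)=1-\ell$. Its rank is then the rank of $g$ in $K_{a,X}$.

The gates $(c_v,\ell)$ are *leaves*. Any other gate is an *AND gate* if $\ell=1$ and an *OR gate* if $\ell=0$. Its *children* are the gates $(h,1-\ell)$ with $h\to g$ in $G[J_s]$. They do not depend on $s$.

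**Lemma 4.5.**

1. *An AND gate $\gamma$ has $A(\gamma)\subseteq A(\delta)$ for each child $\delta$. If it is active, some child is active with smaller rank.*
2. *For an OR gate, $A(\gamma)$ is the union of the sets $A(\delta)$ over its children. If it is active, all children are active with smaller rank.*
3. *Let $\gamma$ be active for $(a,X)$ and contain $(T,j)$. Then either $X$ meets $T\setminus\{j\}$, or $a\in T$ and $X\cap T=\emptyset$. In the latter case, if $\gamma$ is a leaf, then $A(\gamma)$ is exactly the set of incidences of $T$.*
4. *The OR gate $(a,0)$, called the root of $a$, is active for every probe $(a,X)$. For each block $S\ni a$, it contains $(S,a)$ and no other incidence of $S$.*

*Proof.* Parts 1 and 2 follow from (1) and the definition of rank.

By these two parts, an active gate containing $(T,j)$ is a leaf or has an active child of smaller rank containing $(T,j)$. So it suffices to prove part 3 for a leaf $(c_v,\ell)$. The settings of $(T,j)$ and $(a,X)$ then give $v$ opposite values in $\{0,1\}$. The probe's setting is $1$ only at the point $a$, and the incidence's setting is never $0$ at a point. Hence $\ell=0$, $v\in T^+\setminus\{j\}$, and the probe's setting is $0$ at $v$. If $v$ is a point, the first alternative holds. If $v=z_T$, the second holds, and $(c_{z_T},0)$ contains exactly the incidences of $T$.

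Part 4 follows from Lemma 4.3 and from part 3 with $X=\{j\}$, for $j\in S\setminus\{a\}$. ∎

Part 3 gives a way to switch a gate off:
$$\text{if }\gamma\text{ contains }(S,j)\text{ and }S\cap X=\{j\},\text{ then }\gamma\text{ is not active for }(a,X).\tag{3}$$
When the incidence graph has no short cycles, this yields a separate gate for every incidence.

**Lemma 4.6.** *If the incidence graph has no cycle of length at most $8$, then $|G|\ge|I|/2$. If moreover $G$ is plain, then $|G|\ge|I|$.*

*Proof.* *Step 1: recording $\deg(a)$ gates for a point $a$.* Start with $X=\emptyset$ and with all blocks through $a$ *live*. Each round retires one live block and may add one of its points other than $a$ to $X$. Two blocks through $a$ share no other point. So live blocks are disjoint from $X$, and the intersection of a retired block with $X$ does not change in later rounds.

Call a gate a *candidate* if it is active for $(a,X)$ and one of the following holds:

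- (i) it contains $(S,a)$ for at least two live blocks $S$;
- (ii) it contains $(S,a)$ for exactly one live block $S$, and no other incidence of that block.

While a live block remains, the root of $a$ is a candidate. Record a candidate $\gamma$ of least rank. It is not a leaf, by Lemma 4.5(3).

In case (i), $\gamma$ is an OR gate, since an AND gate would have a child that is a candidate of smaller rank. Choose a live $S$ with $(S,a)\in A(\gamma)$, and a child containing $(S,a)$. This child is active and has smaller rank, so it is not a candidate. It therefore contains some $(S,j)$ with $j\ne a$, and so does $\gamma$. Retire $S$ and add $j$ to $X$. By (3), $\gamma$ is inactive from now on.

In case (ii), $\gamma$ is an AND gate, since otherwise a child containing $(S,a)$ would be a candidate of smaller rank. Retire $S$. Then $\gamma$ is never a candidate again.

Thus $\deg(a)$ distinct gates are recorded.

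*Step 2: different points record different gates.* Suppose $\gamma$ is recorded at probes $(a,X)$ and $(a',X')$ with $a\ne a'$. Choose $(S,a),(S',a')\in A(\gamma)$ such that $S$ and $S'$ were live at the respective times. We can arrange that $S\ne S'$. For an OR gate there are two choices of $S$, and for an AND gate it follows from (ii).

If $a\in S'$, consider the walk $S,a,S',a'$ in the incidence graph. Otherwise, Lemma 4.5(3) gives a point $j\in X\cap(S'\setminus\{a'\})$. It lies in a block $T\ni a$ that was already retired, so $T\ne S$. In this case consider the walk $S,a,T,j,S',a'$. Neither walk ever returns immediately along the edge it has just used.

By symmetry there is such a walk $S',a',\dots,S,a$. Gluing the two along the edge $S'a'$ and omitting the final $a$ gives a walk from $S$ to $S$ of positive length at most $8$, without immediate returns. It contains a cycle, a contradiction.

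So $|I|$ distinct gates are recorded. The gate $(\nu,1)$ is never active and $(\nu,0)$ contains nothing, so all recorded gates belong to arguments of $G$. Hence $2|G|\ge|I|$.

*Step 3: plain flattenings.* Let $K_0$ be the grounded labelling of $G[J_s]$ for the constant setting $0$. Fix a probe $(a,X)$. We claim that $K_{a,X}(g)=K_0(g)$ whenever $g\notin\{a,c_a\}$ is the argument of a gate and has rank at most that of $a$.

We use induction on rank. If $g=c_v$ with $v\neq a$, the probe's setting at $v$ must be $0$, and the claim holds. Any other $g$ with value $0$ has an attacker with value $1$ and smaller rank. This attacker is neither $a$ (by rank) nor $c_a$ (which has value $0$), so the induction hypothesis applies. If $g$ has value $1$, all its attackers have value $0$ and smaller rank. None of them is $a$. None is $c_a$ either, because $c_a$ attacks only $a$ and heads, and heads are attacked by $\nu$. Again the induction hypothesis applies.

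A gate $(g,\ell)$ recorded for $a$ has rank at most that of $a$. Also $g\ne a$: the gate $(a,1)$ is inactive, and the root never becomes inactive, as a recorded OR gate does. So $\ell=1-K_0(g)$. Each argument thus accounts for at most one recorded gate, and $|G|\ge|I|$. ∎

Large girth forces small supports. To reach supports of size $\sqrt n$, we use a weaker condition.

**Definition 4.7.** Let $\lambda\ge1$ be an integer and let $\Delta=\max_a\deg(a)$. A set system is *$\lambda$-sparse* if:

- any two blocks share at most $\lambda$ points, and any two points share at most $\lambda$ blocks;
- for every set $P$ of at most $\Delta$ points, the edges of the incidence graph at $P$ can be oriented so that every vertex has out-degree at most $\lambda$.

**Lemma 4.8.** *For all large $m$ and all integers $2\le k\le\sqrt m$, there is a $\lceil3\log_2m\rceil$-sparse set system with at most $m$ points and with $m$ blocks of size $k$.*

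*Proof.* Let $\lambda=\lceil3\log_2m\rceil$. Take $m$ points and $m$ blocks, and include each incidence independently with probability $p=2/\sqrt m$. By the Chernoff bound, all degrees lie between $\sqrt m$ and $4\sqrt m$ with probability $1-o(1)$. A given pair of vertices has at least $\lambda$ common neighbours with probability at most $(4e/\lambda)^\lambda\le m^{-3}$. For $1\le h\le4\sqrt m$, the probability that some $h$ points and $h$ blocks span at least $\lambda h$ edges is at most
$$m^{2h}(ehp/\lambda)^{\lambda h}\le\big(m^2(8e/\lambda)^\lambda\big)^h\le m^{-h}.$$
So some outcome has the stated degrees and avoids all these events.

In this outcome, no subgraph with $h\le4\sqrt m$ points has minimum degree above $\lambda$. Otherwise, by discarding or adding blocks, we would obtain $h$ points and $h$ blocks spanning more than $\lambda h$ edges. To orient the edges at $P$, repeatedly remove a vertex of degree at most $\lambda$ and direct its remaining edges away from it.

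Finally, shrink each block to $k$ points and delete uncovered points. This preserves sparseness. ∎

For the next two lemmas, let $H$ be $\lambda$-sparse with at most $m$ points and at most $m$ blocks, where $m\ge2$. Put
$$r=\lceil32\lambda\ln m\rceil,\qquad\kappa=2\lambda^2r,\qquad w=2\lambda r.$$
A *transversal* of a family of blocks is a set of points meeting each of them. The following lemma provides one probe that switches off many gates at once.

**Lemma 4.9.** *Fix a point $a$ and pairwise disjoint families, called targets, each consisting of $r$ blocks through $a$. For each block in a target, mark $\kappa$ of its points other than $a$. Suppose the set $P$ of all marked points has size at most $\Delta$. Fix also a list of at most $m^2$ families of blocks. Then there is $X\subseteq P$ such that:*

*(a) every target has a block $S$ for which $S\cap X$ is a single point marked for $S$;*

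*(b) every listed family with transversal $X\cup\{a\}$ has a transversal of size at most $w$ inside $P\cup\{a\}$.*

*Proof.* Orient the edges at $P$ as in Definition 4.7. For a block $T$, let $O(T)\subseteq T\cap P$ be its set of out-neighbours. For $j\in P$, let $B(j)$ consist of the out-neighbours of $j$ and the blocks containing both $j$ and $a$. Then $|O(T)|\le\lambda$ and $|B(j)|\le2\lambda$.

*Select* each block and each point of $P$ independently with probability $\theta=1/(4\lambda)$. A point $j$ marked for $S$ is *good for $S$* if $j$ is selected and no block in $B(j)\setminus\{S\}$ is. A block $T$ is *protected* if it is selected and no point of $O(T)$ is. Each of these events has probability at least $\theta(1-2\lambda\theta)=\theta/2$. We require the following:

1. Every target contains a selected block.
2. Every block of a target has a good point.
3. If a listed family has $r$ blocks avoiding $a$ with pairwise disjoint sets $O(T)$, then it has a protected block avoiding $a$.

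Each instance of these requirements is met if one of $r$ independent events of probability at least $\theta/2$ occurs. This is immediate for 1 and 3. For 2, repeatedly choose a point $j$ marked for $S$, and remove it together with all points of $S$ lying in a block of $B(j)\setminus\{S\}$. Each choice removes at most $1+(2\lambda-1)\lambda\le2\lambda^2$ points. So we obtain $r$ marked points with pairwise disjoint sets $B(j)\setminus\{S\}$.

Each instance therefore fails with probability at most $e^{-r\theta/2}\le m^{-4}$. There are at most $m^2+2m<m^4$ instances, so some selection meets all of them.

From each target choose a selected block $S$ and a point $j_S$ that is good for $S$. Let $X$ be the set of these points. If $S'\ne S$ is another chosen block, then $j_{S'}\notin S$, since otherwise the selected block $S$ would belong to $B(j_{S'})\setminus\{S'\}$. This proves (a).

Next, a protected block $T$ avoiding $a$ is disjoint from $X$. Indeed, suppose $j_S\in T$. As $j_S$ is selected, it is not in $O(T)$. So the edge is directed from $j_S$ to $T$, and $T\in B(j_S)\setminus\{S\}$. This contradicts the goodness of $j_S$.

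Now let a listed family have transversal $X\cup\{a\}$. Among its blocks avoiding $a$, take a maximal subfamily with pairwise disjoint sets $O(T)$. By requirement 3, it has fewer than $r$ blocks. Collect $a$ and, for each block $T$ of the subfamily, the set $O(T)$ and one point of $T\cap X$. By maximality this is a transversal of the whole family. Its size is at most $1+(r-1)(\lambda+1)\le w$. ∎

**Lemma 4.10.** *We have $|G|\ge|I|/(64\lambda^5r^3)$.*

*Proof.* The number of gates is $N=2(|G|+|U^+|+1)\le4|G|$. As $2\lambda w^2\kappa=16\lambda^5r^3$, it suffices to refute
$$|I|>2\lambda w^2\kappa N.\tag{4}$$
Assume (4). Then $N\le m^2$.

*Step 1: classifying gates.* The *blocks of* a gate $\gamma$ are those occurring in $A(\gamma)$. We use the following terms.

- The gate is *narrow* if its blocks have a transversal of size at most $w$.
- A point is *heavy* for $\gamma$ if it lies in more than $\lambda w$ blocks of $\gamma$.
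- A block of $\gamma$ is *light* if it contains no point that is heavy for $\gamma$.
- The gate is *thick at $S$* if it contains more than $\kappa$ incidences of $S$.

Two points share at most $\lambda$ blocks, so every transversal of size at most $w$ contains all heavy points. A narrow gate therefore has at most $w$ heavy points. It also has at most $\lambda w^2$ light blocks, since each of them meets such a transversal in a point that is not heavy.

*Step 2: choosing a point.* Call an incidence $(S,j)$ *exceptional* if it is contained in a narrow gate for which $S$ is light and which is not thick at $S$. There are at most $\lambda w^2\kappa N$ exceptional incidences. Let $R_a$ count those at the point $a$, and let $M_a$ count the narrow gates for which $a$ is heavy. Then $\sum_aM_a\le wN$. Since $r(1+\lambda\kappa)\le w\kappa$, inequality (4) yields a point $a$ with
$$\deg(a)>R_a+M_ar(1+\lambda\kappa).\tag{5}$$

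*Step 3: choosing a probe.* Process the $M_a$ narrow gates for which $a$ is heavy, one at a time. Initially all blocks are *unused*. For the current gate $\gamma$, consider the unused blocks through $a$ at which $\gamma$ is thick.

- If there are fewer than $r$, declare all of them used.
- Otherwise, let $r$ of them form the target of $\gamma$ and declare these used. For each such block $S$, mark $\kappa$ points $j\ne a$ with $(S,j)\in A(\gamma)$.

At most $M_ar$ blocks become used. The set $P$ of marked points has size at most $M_ar\kappa\le\Delta$, and it meets at most $\lambda|P|$ blocks through $a$. By (5), there is an unused block $S_0\ni a$, disjoint from $P$, such that $(S_0,a)$ is not exceptional.

Apply Lemma 4.9 to these targets, listing the family of blocks of every gate. Let $X$ be the resulting set. By (a) and (3), every gate that has a target is inactive for $(a,X)$.

*Step 4: the contradiction.* Call a gate *relevant* if it is active for $(a,X)$ and contains $(S_0,a)$. We claim that for a relevant gate $\gamma$,
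$$a\text{ is heavy for }\gamma\quad\iff\quad\gamma\text{ is not thick at }S_0.\tag{6}$$

By Lemma 4.5(3), $X\cup\{a\}$ is a transversal of the blocks of $\gamma$. So by (b), $\gamma$ is narrow and all its heavy points lie in $P\cup\{a\}$. If $a$ is not heavy, then $S_0$ is light. As $(S_0,a)$ is not exceptional, $\gamma$ is then thick at $S_0$. If $a$ is heavy, then $\gamma$ was processed in Step 3, and being active it has no target. All blocks through $a$ at which it is thick are then used, so it is not thick at $S_0$. This proves (6).

The root of $a$ is relevant and not thick at $S_0$. Take a gate $\gamma$ of least rank with these two properties. By (6), $a$ is heavy for $\gamma$. We distinguish three cases.

*Case 1: $\gamma$ is a leaf.* By Lemma 4.5(3), its only block is $S_0$, so $a$ is not heavy.

*Case 2: $\gamma$ is an OR gate.* It has a relevant child $\delta$ of smaller rank with $A(\delta)\subseteq A(\gamma)$. This child is not thick at $S_0$.

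*Case 3: $\gamma$ is an AND gate.* It has a relevant child $\delta$ of smaller rank with $A(\delta)\supseteq A(\gamma)$. Then $a$ is heavy for $\delta$, so by (6) $\delta$ is not thick at $S_0$.

Each case is contradictory, so (4) is false. ∎

We can now put the upper and lower bounds together.

**Theorem 4.11.** *Let $\emptyset\ne\Sigma\subseteq\{\mathrm{co},\mathrm{gr},\mathrm{pr},\mathrm{st}\}$ and $3\le k\le\sqrt n$. The following hold with absolute constants.*

1. *If $\Sigma\subseteq\{\mathrm{pr},\mathrm{st}\}$ or $\Sigma\subseteq\{\mathrm{gr},\mathrm{st}\}$, then $n\le\mathit{size}_\Sigma(n,k)=O(n\log k)$.*
2. *Otherwise, $\mathit{size}_\Sigma(n,k)=\Omega(nk/\log^{11}n)$ and $\mathit{size}_\Sigma(n,k)\le n(k+2)$.*

*The lower bound in 2 holds even if correctness is required only on JSBAFs generated by consistent Deductive ASPIC− systems.*

*Proof.* Every flattening contains the original arguments. The upper bounds are Lemmas 3.5 and 3.7 and Example 3.3.

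For the lower bound in 2 we may assume that $n$ is large. Take $H$ from Lemma 4.8 with $m=\lfloor n/3\rfloor$ and block size $\min(k-1,\lfloor\sqrt m\rfloor)$. Then $D_H$ is an $(n,k)$-structure and $|I|=\Omega(nk)$. Apply Lemma 4.10, where $\lambda=O(\log n)$ and $r=O(\log^2n)$. Correctness was used only on the JSBAFs $J_s$. ∎

On an explicit family, even the leading constant of the original flattening is optimal among plain flattenings.

**Theorem 4.12.** *Let $q$ be a prime power and $m=1+q+\dots+q^5$. There is a $(3m,q+2)$-structure on which $\mathit{flat}$ has size $(q+7)m$, and on which, for every demanding $\Sigma$:*

- *every plain $\Sigma$-correct modular flattening has size at least $(q+1)m$;*
- *every $\Sigma$-correct modular flattening has size at least $(q+1)m/2$.*

*Proof.* There is a $(q+1)$-regular bipartite graph of girth $12$ with $m$ vertices on each side, the incidence graph of a generalised hexagon [2]. Let $H$ be the corresponding set system, so that $|I|=(q+1)m$. Lemma 4.6 gives both lower bounds for $D_H$. The flattening $\mathit{flat}$ has $3m$ original arguments, $2m$ meta-arguments $\bar c$, and $(q+2)m$ further meta-arguments. ∎

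## 5 Conclusion and Future Work

The flattening of Cramer and Bhadra serves all four standard semantics with one graph. Among modular flattenings that do so, its worst-case size is optimal up to polylogarithmic factors for supports of size up to $\sqrt n$. If only the preferred and stable semantics are needed, or only the grounded and stable semantics, the cost of a support drops from $k$ to $O(\log k)$ meta-arguments.

The lower bounds rest only on the two behaviours in Lemma 4.3. One member of a support with a defeated head must be rejectable in favour of the others. And an otherwise undisputed argument must be in the grounded extension once each support containing it has another defeated member. Any modular flattening with these behaviours on the systems $J_s$ obeys the same bounds, however it treats strict arguments or preferences elsewhere. The bounds do not cover translations that inspect the attack relation as a whole.

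Several questions remain open. We do not know whether the logarithmic factors in Theorem 4.11, or the factor two in Theorem 4.12, can be removed. For supports of unrestricted size and demanding $\Sigma$, our results place $\mathit{size}_\Sigma(n,n)$ between $n^{3/2-o(1)}$ and $O(n^2)$, and the correct exponent remains to be found.

## References

[1] P. Baroni, G. Boella, F. Cerutti, M. Giacomin, L. van der Torre, S. Villata. On the input/output behavior of argumentation frameworks. *Artificial Intelligence* 217, 2014.

[2] C. T. Benson. Minimal regular graphs of girths eight and twelve. *Canadian Journal of Mathematics* 18, 1966.

[3] G. Boella, D. M. Gabbay, L. van der Torre, S. Villata. Meta-argumentation modelling I: Methodology and techniques. *Studia Logica* 93, 2009.

[4] M. Cramer, M. Bhadra. Technical report of "Deductive joint support for rational unrestricted rebuttal". arXiv:2005.03620, 2020.

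[5] M. Cramer, T. Friese. Satisfying rationality postulates of structured argumentation through deductive support – Technical report. arXiv:2604.21515, 2026.

[6] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.

[7] W. Dvořák, S. Woltran. On the intertranslatability of argumentation semantics. *Journal of Artificial Intelligence Research* 41, 2011.

[8] D. M. Gabbay. Fibring argumentation frames. *Studia Logica* 93, 2009.

[9] C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov, K. Sreenivasaiah. On the complexity of hazard-free circuits. *Journal of the ACM* 66, 2019.

[10] M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics* 3, 1990.

[11] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR* 281, 1985.

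[12] M. Caminada, D. M. Gabbay. A logical account of formal argumentation. *Studia Logica* 93, 2009.
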